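\documentclass[10pt]{amsart}
\usepackage[text={420pt,660pt},centering]{geometry}
\usepackage{mathtools,amssymb,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cI}{\mathcal I}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\sB}{\mathsf B}
\newcommand{\sC}{\mathsf C}
\newcommand{\sD}{\mathsf D}
\newcommand{\sq}{\mathsf q}
\newcommand{\fD}{\mathfrak D}
\newcommand{\dd}{\,\mathrm d}
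\newcommand{\step}[2]{\smallskip\noindent\emph{Step #1: #2.}}

\title[Ground-state stiffness in a lattice of SK spin glasses]{Ground-state stiffness in a lattice of SK spin glasses: domain walls cost $L^{d-2}$ in the mean-field limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We place $N$ Ising spins at each site of a box of side $L$ in $\mathbb Z^d$ and couple them, in zero field, by Gaussian interactions with variance profile $(I-\kappa\Delta)^{-1}$. Letting $N\to\infty$ and then $L\to\infty$, we determine the energy of the lowest excitation whose overlap with the ground state follows a given $C^1$ profile $\varphi$ with values in $(-1,1)$. To leading order it is $\frac\kappa4NL^{d-2}\int\gamma(|\varphi|)|\nabla\varphi|^2$, where $\gamma$ is the zero-temperature Parisi order parameter of the Sherrington--Kirkpatrick model. A domain wall between two overlaps in $(-1,1)$ therefore costs an explicit multiple of $NL^{d-2}$. The exponent $d-5/2$, predicted by Franz, Parisi, and Virasoro for two replicas that both adapt to the constraint, does not govern the excitations of the ground state in this limit.
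\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

A basic question about a spin glass in $d$ dimensions is how much energy it takes to deform its ground state on a large scale $L$. The answer is $L^{d-1}$ for the Ising ferromagnet and $L^{d-2}$ for a magnet with a continuous symmetry. For spin glasses, the mean-field reference point is the replica computation of Franz, Parisi, and Virasoro \cite{FPV}. They constrained two replicas to have different overlaps on opposite faces of a box and found a cost $L^{d-5/2}$. In their computation the quadratic gradient term cancels, and both replicas leave equilibrium to accommodate the constraint. Here one of the two configurations is the ground state itself. We show that the cancellation then fails, and that the resulting elastic modulus is the zero-temperature Parisi order parameter.

Fix $d\geq1$ and $\kappa>0$. Let $\Lambda:=\{1,\dots,L\}^d$, with its nearest-neighbor edges, and put $\hat x:=L^{-1}(x-(\frac12,\dots,\frac12))\in[0,1]^d$. For $f\in\R^\Lambda$, define
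\[
 (\Delta f)_x:=\sum_{y\sim x}(f_y-f_x),\qquad
 \cD(f):=-\langle f,\Delta f\rangle
 \quad\text{and}\quad K:=(I-\kappa\Delta)^{-1}.
\]
Thus $\cD(f)$ is the sum of $(f_x-f_y)^2$ over the edges. The matrix $K$ is the transition matrix of a random walk run for an exponential time of mean $\kappa$. It is symmetric and stochastic, its eigenvalues lie in $(0,1]$, and $\sum_yK_{xy}|x-y|^2\leq2d\kappa$. For $\sigma\in\{-1,1\}^{\Lambda\times\{1,\dots,N\}}$ and independent standard Gaussians $g_{xi,yj}$, set
\[
 H(\sigma):=\frac1{\sqrt{2N}}\sum_{x,y\in\Lambda}\sqrt{K_{xy}}\sum_{i,j=1}^Ng_{xi,yj}\sigma_{xi}\sigma_{yj}
 \quad\text{and}\quad
 R_x(\sigma,\sigma'):=\frac1N\sum_{i=1}^N\sigma_{xi}\sigma'_{xi}.
\]
Then $\E H(\sigma)H(\sigma')=\frac N2\langle R,KR\rangle$. For $L=1$ this is the Sherrington--Kirkpatrick (SK) model. For large $L$ it is a spin glass of Kac type, in the spirit of \cite{FranzToninelli}.

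Let $\sigma^\star$ be a maximizer of $H$, which we call the ground state. For $\cA\subset[-1,1]^\Lambda$, the excitation energy is
\[
 \cE(\cA):=\frac1N\min\left\{H(\sigma^\star)-H(\sigma):R(\sigma^\star,\sigma)\in\cA\right\}.
\]
Throughout, \emph{with high probability} means with probability tending to one as $N\to\infty$, with $L$ and all other parameters fixed.

For a nondecreasing, right-continuous, integrable $\gamma:[0,1)\to[0,\infty)$, let $u=u_\gamma$ solve
\[
 \partial_tu+\frac12\left(\partial_h^2u+\gamma(t)(\partial_hu)^2\right)=0,\qquad u(1,h)=|h|,
\]
and set $\cP(\gamma):=u_\gamma(0,0)-\frac12\int_0^1t\gamma(t)\dd t$. The minimum $\cP_\star$ of $\cP$ is the limiting ground-state energy per spin of the SK model \cite{AuffingerChen}, and the minimizer is unique \cite{CHL}. From now on $\gamma$ denotes this minimizer. Our starting point is the following theorem of H.-B.~Chen, which builds on the positive-temperature work of Lopatto \cite{Lopatto}.

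\begin{theorem}[{Zero-temperature structure \cite[Theorem~1.3]{Chen}}]\label{thm:input}
The function $\gamma$ is smooth and strictly increasing on $[0,1)$, and $\gamma(0)=0$.
\end{theorem}

Define the continuous, strictly increasing function
\[
 \Upsilon(q):=\int_0^q\sqrt{\gamma(|t|)}\dd t,\qquad q\in[-1,1].
\]

\begin{theorem}[Domain-wall energy]\label{thm:wall}
Let $-1<q_-<q_+<1$, and let $\cA$ be the set of $R$ such that $R_x\leq q_-$ whenever $x_1=1$ and $R_x\geq q_+$ whenever $x_1=L$. For every $\epsilon>0$ and all sufficiently large $L$, with high probability,
\[
 \left|L^{2-d}\cE(\cA)-\frac\kappa4\bigl(\Upsilon(q_+)-\Upsilon(q_-)\bigr)^2\right|\leq\epsilon.
\]
The lower bound on $\cE(\cA)$ remains true if $q_-=-1$ or $q_+=1$.
\end{theorem}

As $q_\pm\to\pm1$, the constant tends to $\kappa(\int_0^1\sqrt\gamma)^2$. The next theorem gives the energy of a general profile.

\begin{theorem}[Elastic energy]\label{thm:elastic}
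Let $\varphi:[0,1]^d\to(-1,1)$ be $C^1$, and define
\[
 \cI(\varphi):=\frac\kappa4\int_{[0,1]^d}\gamma(|\varphi|)|\nabla\varphi|^2
 \quad\text{and}\quad
 \cA_\delta:=\Bigl\{R:\max_x|R_x-\varphi(\hat x)|\leq\delta\Bigr\}.
\]
For every $\epsilon>0$ there is $\delta_0>0$ such that, for every $\delta\in(0,\delta_0)$ and all sufficiently large $L$, we have $|L^{2-d}\cE(\cA_\delta)-\cI(\varphi)|\leq\epsilon$ with high probability.
\end{theorem}

Both lower bounds come from one inequality, valid for every $L$ and every excitation. The function $\Upsilon$ acts on vectors coordinatewise.

\begin{theorem}[Energy inequality]\label{thm:inequality}
For every $L\geq1$ and $\epsilon>0$, with high probability, every configuration $\sigma$ satisfies
\[
 \frac{H(\sigma^\star)-H(\sigma)}N\geq\frac\kappa4\,\cD\bigl(\Upsilon(KR(\sigma^\star,\sigma))\bigr)-\epsilon.
\]
\end{theorem}

\begin{corollary}[Rigidity above dimension two]\label{cor:dimension}
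Let $-1<q_-<q_+<1$ and $\cA:=\{R:\min_xR_x\leq q_-,\ \max_xR_x\geq q_+\}$. If $d\geq3$, there is $c>0$ such that, for every $L\geq2$, $\cE(\cA)\geq c$ with high probability. If $d\leq2$, then for every $c>0$ and all sufficiently large $L$, $\cE(\cA)\leq c$ with high probability.
\end{corollary}

\begin{remark}[Scope]
We take $N\to\infty$ first, and we make no claim about fixed $N$ or about positive temperature. The lower bound uses the form of $K$, through the identity $\langle f,K^{-1}f\rangle=|f|^2+\kappa\cD(f)$. We do not prove an upper bound for faces pinned exactly at $\pm1$.
\end{remark}

\begin{remark}[Relation to the exponent $5/2$]
Theorem~\ref{thm:wall} does not contradict the computation of \cite{FPV}, later refined in \cite{AFP}, because both replicas are optimized there. It shows that the prediction does not carry over to a reference held in the ground state. The distinction matters for simulations. The direct measurement of the interface energy in \cite{MaioranoParisi} freezes a plane of spins taken from a thermalized configuration, so its reference remains in equilibrium, and the data are compared with $L^{d-5/2}$. Our theorem does not apply to the short-range model simulated there, but it indicates that mean-field theory should not be expected to give $5/2$ for such a protocol.
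\end{remark}

The quantity $\cE$ is a spatially resolved, zero-temperature version of the Franz--Parisi potential \cite{FranzParisi}. A replica computation of Br\'ezin and De~Dominicis \cite{BrezinDeDominicis} obtains the power $L^{d-2}$ for a different deformation, namely a twist of the parametrization of the one-replica order parameter. We know of no earlier derivation of the functional $\cI$, rigorous or heuristic.

The lower bound is a two-replica bound of Guerra--Talagrand type \cite{Guerra,TalagrandBook} for $\lambda H(\sigma)+H(\sigma')$, in which $\lambda\to\infty$. The upper bound uses incremental message passing \cite{Montanari,EMS}; see \cite{HuangSellke} for multi-species spherical models. The excitation follows the trajectory that builds the reference up to a time depending on the site, and then leaves it. The departure is spread over a time of order $L^{-2/3}$, with a shape determined by the equation $P''=P(P+z)$. Theorem~\ref{thm:input} is used in both bounds.

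To pass from an algorithmic reference to the true ground state, we use the fact that the disorder is log-concave conditionally on a Gibbs sample. This observation is not ours: it is used in recent work on Parisi formulas, see \cite[Section~5]{BoursierMourrat} and the reference given there.

\medskip
\noindent\textbf{Organization of the paper.}
Section~\ref{sec:lower} proves Theorem~\ref{thm:inequality}. Section~\ref{sec:transfer} reduces upper bounds on $\cE$ to a problem about scalar martingales, and Section~\ref{sec:upper} solves that problem. Section~\ref{sec:completion} completes the proofs. Appendix~\ref{app:technical} contains the proofs of two technical lemmas.

\section{The lower bound}\label{sec:lower}

\subsection{The Parisi diffusion}

Write $(\sB,\sC,\sD):=(\partial_hu,\partial_h^2u,\partial_h^3u)$. Let $W$ be a Brownian motion with filtration $(\cF_t)$, and let
\begin{equation}\label{eq:SDE}
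 \dd X_t=\gamma(t)\sB(t,X_t)\dd t+\dd W_t,\qquad X_0=0.
\end{equation}
Set $M_t:=\sB(t,X_t)$, $\sC_t:=\sC(t,X_t)$, and $\sD_t:=\sD(t,X_t)$. We use the following facts from \cite[Lemmas~3.1, 3.3, 3.4, 3.8 and the proof of Proposition~4.6]{Chen}.

\begin{lemma}[PDE and diffusion facts]\label{lem:facts}
For $T<1$, every spatial derivative of $u$ of positive order is bounded on $[0,T]\times\R$. The function $u(t,\cdot)$ is even, $|\sB|<1$, and $\sC(t,h)$ is positive and nonincreasing in $|h|$. For $t\in(0,1)$, the variable $X_t$ has a smooth positive density. Moreover,
\begin{gather*}
 \dd M_t=\sC_t\dd W_t,\qquad \dd\sC_t=-\gamma(t)\sC_t^2\dd t+\sD_t\dd W_t,\\
 \E M_t^2=t,\qquad\E\sC_t^2=1
 \quad\text{and}\quad
 b(t):=\gamma(t)\E\sC_t^3=\tfrac12\E\sD_t^2.
\end{gather*}
\end{lemma}

In particular, $M_1\in\{-1,1\}$, and $\chi(t):=\E\sC_t$ satisfies $\chi'=-\gamma$. Let $Y$ solve the equation in \eqref{eq:SDE} from a square-integrable value $Y_s=\xi$. By It\^o's formula, the derivative of $\E[u(t,Y_t)-Y_t\sB(t,Y_t)]$ is $-\E[\sC+\frac\gamma2\sB^2](t,Y_t)$. Convexity and $u\geq|h|$ give $0\leq u-h\sB\leq u(t,0)$, which tends to zero as $t\uparrow1$. Hence
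\begin{equation}\label{eq:energy-identity}
 \int_s^1\E\sC(t,Y_t)\dd t=\E[u(s,\xi)-\xi\sB(s,\xi)]-\frac12\int_s^1\gamma(t)\E\sB(t,Y_t)^2\dd t.
\end{equation}
We shall also use
\begin{equation}\label{eq:value}
 \E[M_1W_1]=\int_0^1\chi=\cP_\star
 \quad\text{and}\quad
 \E u(s,X_s)=u(0,0)+\frac12\int_0^st\gamma(t)\dd t.
\end{equation}
The first relation is \eqref{eq:energy-identity} with $s=0$ and $\xi=0$, and the second is It\^o's formula.

\subsection{A weighted two-replica bound}

For $\zeta\geq0$, let $\sq(\zeta):=\inf\{t:\gamma(t)>\zeta\}$, with $\inf\varnothing:=1$. Then $\int_0^\infty f(\sq(\zeta))\dd\zeta=\int f\dd\gamma$ for $f\geq0$ with $f(1)=0$. In particular,
\begin{equation}\label{eq:quantile}
 \int_0^\infty(1-\sq)\dd\zeta=\|\gamma\|_1
 \quad\text{and}\quad
 \frac14\int_0^\infty(\sq^2-1)\dd\zeta=-\frac12\int_0^1t\gamma(t)\dd t.
\end{equation}
Fix $\lambda>0$ and put $(\lambda_1,\lambda_2):=(\lambda,1)$. For $s\in[-1,1]$, define a nondecreasing path of positive semidefinite $2\times2$ matrices by
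\begin{gather*}
 c_s(\zeta):=\sq((\lambda+1)\zeta)\wedge|s|,\qquad
 Q^{12}_s=Q^{21}_s:=\operatorname{sign}(s)\,c_s,\\
 Q^{aa}_s(\zeta):=c_s(\zeta)+\bigl(\sq(\lambda_a\zeta)-|s|\bigr)_+.
\end{gather*}
Its limit $Q_s(\infty)$ has diagonal entries $1$ and off-diagonal entries $s$. Set
\[
 U_\lambda(s,s'):=\frac14\sum_{a,b=1}^2\lambda_a\lambda_b\int_0^\infty\left[\bigl(Q^{ab}_s-Q^{ab}_{s'}\bigr)^2(\infty)-\bigl(Q^{ab}_s-Q^{ab}_{s'}\bigr)^2(\zeta)\right]\dd\zeta.
\]

\begin{proposition}[Weighted bound]\label{prop:guerra}
For every attainable value $s\in[-1,1]^\Lambda$ of $KR$,
\[
 \frac1N\E\max_{KR(\sigma^1,\sigma^2)=s}\bigl(\lambda H(\sigma^1)+H(\sigma^2)\bigr)
 \leq(\lambda+1)|\Lambda|\cP_\star-\kappa\sum_{x\sim y}U_\lambda(s_x,s_y),
\]
where the sum is over the edges.
\end{proposition}

\begin{proof}
We prove the bound with $\gamma$ replaced by a bounded nondecreasing step function and $\cP_\star$ by $\cP(\gamma)$. The statement then follows by approximation in $L^1$. Write $Q^{ab}(\zeta):=(Q^{ab}_{s_x}(\zeta))_{x\in\Lambda}$.

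\step1{Interpolation}
Take $\beta$ larger than all jump points of the paths, and a Ruelle probability cascade $(w_\alpha)$ whose parameters are the positive jump points divided by $\beta$. Let $(Y^1_{xi}(\alpha),Y^2_{xi}(\alpha))$ be Gaussian fields on the cascade, independent over $(x,i)$, whose covariances at the successive levels are the successive values of $Q_{s_x}$. Define
\[
 \phi(\theta):=\frac1{\beta N}\E\log\sum_\alpha w_\alpha\sum_{KR(\sigma^1,\sigma^2)=s}\exp\Bigl(\beta\sum_{a=1}^2\lambda_a\bigl(\sqrt\theta H(\sigma^a)+\sqrt{1-\theta}\,\langle Y^a(\alpha),\sigma^a\rangle\bigr)\Bigr).
\]
Under the averaged interpolating measure, the level at which two sampled leaves separate has the same law as under $\E\, w^{\otimes2}$; see \cite[Chapters~14--15]{TalagrandBook}. The covariance of their fields is thus distributed as $Q(\zeta)$ with $\zeta$ uniform on $[0,\beta]$. For all vectors $R$ and $Q$,
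\[
 \tfrac12\langle R,KR\rangle-\langle R,Q\rangle\geq-\tfrac12\langle Q,K^{-1}Q\rangle,
\]
with equality if $KR=Q$. Equality holds for the self-overlap terms, by the constraint. Gaussian integration by parts therefore gives
\begin{equation}\label{eq:phi-prime}
 \phi'(\theta)\leq\frac14\sum_{a,b}\lambda_a\lambda_b\int_0^\infty\left[\langle Q^{ab},K^{-1}Q^{ab}\rangle(\zeta)-\langle Q^{ab},K^{-1}Q^{ab}\rangle(\infty)\right]\dd\zeta.
\end{equation}
Insert $\langle f,K^{-1}f\rangle=|f|^2+\kappa\cD(f)$. The terms containing $\cD$ add up to $-\kappa\sum_{x\sim y}U_\lambda(s_x,s_y)$.

\step2{The on-site terms}
If $\sq(\lambda_a\zeta)>|s_x|$, then $c_{s_x}(\zeta)=|s_x|$. It follows that
\[
 (Q^{aa}_{s_x})^2-1=(c_{s_x}^2-s_x^2)+\bigl((\sq(\lambda_a\zeta)\vee|s_x|)^2-1\bigr).
\]
After rescaling $\zeta$, the terms of \eqref{eq:phi-prime} containing $|f|^2$ equal $\frac{\lambda+1}4\int(\sq^2-1)\dd\zeta$ at each site.

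To bound $\phi(0)$, drop the constraint and use $\beta^{-1}\log2\cosh(\beta h)\leq|h|+\beta^{-1}\log2$. At site $x$, the two fields coincide up to sign until their variance reaches $|s_x|$, and their later increments are independent. The cascade recursion applied to $\lambda_1|h_1|+\lambda_2|h_2|$ over the independent increments gives $\lambda_1u(|s_x|,h_1)+\lambda_2u(|s_x|,h_2)$. Since $u$ is even, the recursion over the common increments then gives $(\lambda+1)u(0,0)$. Hence $\phi(0)\leq|\Lambda|((\lambda+1)u(0,0)+2\beta^{-1}\log2)$. Finally, $\phi(1)$ dominates the left side of the proposition. Use \eqref{eq:quantile} and let $\beta\to\infty$.
\end{proof}

Since $\langle R,KR\rangle\leq|R|^2$, with equality at $R\equiv1$, Slepian's inequality shows that $\E\max H$ is at least the corresponding quantity for $|\Lambda|$ independent SK models. Proposition~\ref{prop:guerra} with $s\equiv1$ gives the matching upper bound. By Gaussian concentration,
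\begin{equation}\label{eq:GSE}
 N^{-1}H(\sigma^\star)\longrightarrow|\Lambda|\cP_\star\qquad\text{in probability}.
\end{equation}

\subsection{Freezing the reference}

\begin{lemma}\label{lem:freeze}
As $\lambda\to\infty$, we have $U_\lambda(s,s')\geq\frac14(\Upsilon(s')-\Upsilon(s))^2-o(1)$, uniformly in $s,s'\in[-1,1]$.
\end{lemma}

\begin{proof}
Let $s<s'$ and $g:=s'-s$. Let $n(t)$ be the length of $\{r\in[s,s']:|r|>t\}$. Then $0\leq n\leq g$ and $\int n\dd\gamma=\int_s^{s'}\gamma(|r|)\dd r$. We examine the entries of $Q$ in turn.

Every $Q^{11}_s(\zeta)$ lies between $\sq(\lambda\zeta)$ and $\sq((\lambda+1)\zeta)$. By \eqref{eq:quantile},
\[
 \lambda^2\int_0^\infty(Q^{11}_s-Q^{11}_{s'})^2\dd\zeta\leq\frac\lambda{\lambda+1}\|\gamma\|_1\sup_{\zeta\geq0}\bigl[\sq((\lambda+1)\zeta)-\sq(\lambda\zeta)\bigr].
\]
The function $\sq$ is continuous because $\gamma$ is strictly increasing, and $\sq(\infty)=1$. The right side therefore tends to zero.

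Next, $|Q^{12}_s-Q^{12}_{s'}|=g-n(t)$ with $t=\sq((\lambda+1)\zeta)$. The two off-diagonal entries thus contribute $\frac{2\lambda}{\lambda+1}\int(2gn-n^2)\dd\gamma$ to $4U_\lambda$.

Finally, $Q^{22}_s$ differs from $\sq\vee|s|$ by at most $\|\gamma\|_1/(\lambda+1)$ in $L^1(\mathrm d\zeta)$, and $|(t\vee|s|)-(t\vee|s'|)|\leq n(t)$. Altogether,
\[
 4U_\lambda(s,s')+o(1)\geq\int(4gn-3n^2)\dd\gamma\geq g\int_s^{s'}\gamma(|r|)\dd r\geq\bigl(\Upsilon(s')-\Upsilon(s)\bigr)^2,
\]
by the Cauchy--Schwarz inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:inequality}]
Fix $\lambda$ large. The vector $KR$ takes at most $(N+1)^{|\Lambda|}$ values. By Gaussian concentration, with high probability all the maxima in Proposition~\ref{prop:guerra}, divided by $N$, obey the stated bound up to $\epsilon/3$. Take $(\sigma^1,\sigma^2)=(\sigma^\star,\sigma)$, and apply \eqref{eq:GSE} and Lemma~\ref{lem:freeze}.
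\end{proof}

\section{From message passing to the ground state}\label{sec:transfer}

In this section $L$ is fixed.

\subsection{Near-ground states have the same excitation energies}

\begin{lemma}[Change of reference]\label{lem:reference}
Let $\cA\subset[-1,1]^\Lambda$ have nonempty interior, and define $\Phi(\sigma):=N^{-1}\max\{H(\sigma'):R(\sigma,\sigma')\in\cA\}$. For every $\delta>0$ there is $\epsilon>0$ such that, with high probability, every $\sigma$ with $H(\sigma)\geq H(\sigma^\star)-\epsilon N$ satisfies $|\Phi(\sigma)-\Phi(\sigma^\star)|\leq2\delta$.
\end{lemma}

\begin{proof}
Let $\mu_\beta:=e^{\beta H}/Z_\beta$ be the Gibbs measure, and sample $\sigma$ from it. Conditionally on $\sigma$, the disorder $g$ has density proportional to
\[
 \exp\bigl(-\tfrac12|g|^2+\beta H(\sigma)-\log Z_\beta\bigr).
\]
Since $H(\sigma)$ is linear and $\log Z_\beta$ is convex in $g$, this law satisfies the standard Gaussian concentration inequality for Lipschitz functions \cite[Chapter~2]{Ledoux}. The Lipschitz constant of $\Phi(\sigma)$ in $g$ is at most $(|\Lambda|/2N)^{1/2}$. Its conditional mean $\overline\Phi$ does not depend on $\sigma$, by the gauge symmetry $g_{xi,yj}\mapsto g_{xi,yj}\sigma_{xi}\sigma_{yj}$. Consequently,
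\begin{equation}\label{eq:concentration}
 \E\,\mu_\beta\bigl(|\Phi-\overline\Phi|>\delta\bigr)\leq2e^{-4\rho N},\qquad\rho:=\frac{\delta^2}{4|\Lambda|},
\end{equation}
for every $\beta$.

We next bound the entropy of $\mu_\beta$. Write $R=R(\sigma^1,\sigma^2)$ for two independent samples, and let $C$ denote constants independent of $\beta$ and $N$. Integration by parts gives
\[
 \frac\beta2\sum_x\E\mu_\beta^{\otimes2}(1-R_x^2)\leq\frac\beta2\E\mu_\beta^{\otimes2}\bigl(|\Lambda|-\langle R,KR\rangle\bigr)=\frac1N\E\mu_\beta(H)\leq C.
\]
Given $\sigma^1$ and $R$, there are at most $\exp(N\sum_x(1-R_x^2)^{1/2})$ choices for $\sigma^2$. The expected entropy of $\mu_\beta$ is therefore at most $CN\beta^{-1/2}+|\Lambda|\log(N+1)$. This entropy dominates $\log Z_\beta-\beta H(\sigma^\star)$. By concentration, for a large fixed $\beta$ we have $\log Z_\beta\leq\beta H(\sigma^\star)+\rho N$ with high probability.

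Take $\epsilon:=\rho/\beta$. Each configuration in the statement, including $\sigma^\star$, then has Gibbs mass at least $e^{-2\rho N}$. By \eqref{eq:concentration} and Markov's inequality, with high probability all of them satisfy $|\Phi-\overline\Phi|\leq\delta$.
\end{proof}

\subsection{Realizing a pair of martingales}

The next lemma is a form of state evolution. It is proved by the conditioning method of \cite{Bolthausen,BayatiMontanari}.

\begin{lemma}[State evolution]\label{lem:SE}
For each $x\in\Lambda$, let $(V_x^k,G_x^k)_{k\leq n}$ be random variables such that the $V_x^k$ are bounded and $(G_x^k)_k$ is centered Gaussian with
\[
 \E[G_x^jG_x^k]=\sum_yK_{xy}\E[V_y^jV_y^k].
\]
Suppose that the innovation $G_x^k-\E[G_x^k\mid G_x^1,\dots,G_x^{k-1}]$ is independent of $((V_x^j)_{j\leq k},(G_x^j)_{j<k})$. Then one can construct vectors $v^1,\dots,v^n\in\R^{\Lambda\times\{1,\dots,N\}}$ jointly with $H$ such that, for each $x$, the rows $(v^k_{xi})_k$ are independent copies of $(V_x^k)_k$, and
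\[
 N^{-1}H(v^k)\longrightarrow\sum_x\E[V_x^kG_x^k]\qquad\text{in probability}.
\]
\end{lemma}

\begin{proof}
See Appendix~\ref{app:SE}.
\end{proof}

Suppose that at each site $x$ we are given the process $(W,M)$ of Section~\ref{sec:lower}, an independent Brownian motion $\widetilde W$ started from zero at a time $\tau_x^0\in[0,1)$, and a sign $S_x\in\{-1,1\}$ that is a function of $(W,\widetilde W)$. Let $\widetilde M_{x,\tau}$ be the conditional expectation of $S_x$ given all of $W$ and the path of $\widetilde W$ up to time $\tau$. Define
\begin{equation}\label{eq:data}
\begin{aligned}
 \pi_x(t)&:=\E[S_xM_t],&\omega_x(t)&:=\partial_t\E[S_xW_t],\\
 r_x(\tau)&:=\E\widetilde M_{x,\tau}^2,&\tilde\chi_x(\tau)&:=\partial_\tau\E[S_x\widetilde W_\tau].
\end{aligned}
\end{equation}
Both $M$ and $W$ have orthogonal increments and variance $t$. By Bessel's inequality, $\pi_x'$, $\omega_x$, and $\tilde\chi_x$ are square-integrable, and $\int\pi_x'^2\leq r_x(\tau_x^0)$.

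Let $\tau_x:[0,2]\to[\tau_x^0,1]$ be increasing bi-Lipschitz bijections. Set
\[
 \bar w_x(\theta):=\sum_yK_{xy}r_y(\tau_y(\theta))-\int_0^1(K\pi')_x^2\dd t.
\]
This function is nondecreasing, and it is nonnegative by Jensen's inequality. It is the variance of the field, orthogonal to that of the reference, which the second configuration has produced by time $\theta$. A dot will denote a derivative in $\theta$.

\begin{proposition}[Realization]\label{prop:realization}
Let $w_x$ be nondecreasing and Lipschitz, with $w_x(0)=0$ and $w_x\leq\bar w_x$. Define
\begin{equation}\label{eq:Hx}
 \cH_x:=\int_0^1(K\pi')_x\,\omega_x\dd t+\int_0^2\sqrt{\dot w_x\dot\tau_x}\;\tilde\chi_x(\tau_x)\dd\theta.
\end{equation}
For every $\epsilon>0$, with high probability there is a configuration $\sigma$ such that
\[
 \max_x|R_x(\sigma^\star,\sigma)-\pi_x(1)|\leq\epsilon
 \quad\text{and}\quad N^{-1}H(\sigma)\geq\sum_x\cH_x-\epsilon.
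\]
\end{proposition}

\begin{proof}
Fix $n$, put $t_k:=k/n$ and $\theta_l:=2l/n$, and extend $W$ beyond time one. At site $x$, take the first $n$ pairs in Lemma~\ref{lem:SE} to be
\[
 V^k:=M_{t_k}\quad\text{and}\quad G^k:=W_{t_{k+1}}-W_{t_1},\qquad1\leq k\leq n.
\]
Their covariances match because $K$ is stochastic. Next define
\[
 G^\parallel:=\sum_{k=1}^nn\bigl[(K\pi)_x(t_k)-(K\pi)_x(t_{k-1})\bigr](W_{t_{k+1}}-W_{t_k}).
\]
Then $\E[G^\parallel G^k]=(K\pi)_x(t_k)$. By Jensen's inequality,
\[
 \nu_l:=\sum_yK_{xy}r_y(\tau_y(\theta_l))-\E(G^\parallel)^2\geq\bar w_x(\theta_l)\geq w_x(\theta_l).
\]
Let $B$ be a Brownian motion independent of $W$. For $1\leq l<n$, take the increments of $\widetilde W$ on $[\tau_x(\theta_l),\tau_x(\theta_{l+1})]$ to be the Brownian rescaling of those of $B$ on $[w_x(\theta_{l-1}),w_x(\theta_l)]$. If the latter interval is a point, and also for $l=0$, use independent increments. Append the pairs
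\[
 V^{n+1+l}:=\widetilde M_{x,\tau_x(\theta_l)}\quad\text{and}\quad G^{n+1+l}:=G^\parallel+B_{\nu_l},\qquad0\leq l\leq n.
\]
The covariance condition holds by construction. So does the independence condition: $V^{n+1}$ is a function of $W$, and for $l\geq1$ the variable $V^{n+1+l}$ uses $B$ only up to time $\nu_{l-1}$.

Since $V^n=M_1$ and $V^{2n+1}=S_x$, Lemma~\ref{lem:SE} produces two spin configurations whose overlap at $x$ converges to $\pi_x(1)$. The limiting energy of the first is $|\Lambda|\E[M_1(W_{1+1/n}-W_{1/n})]$, which tends to $|\Lambda|\cP_\star$ as $n\to\infty$ by \eqref{eq:value}. That of the second is the sum over $x$ of
\[
 \E[S_xG^\parallel]+\sum_{l=1}^{n-1}\left(\frac{w_x(\theta_l)-w_x(\theta_{l-1})}{\tau_x(\theta_{l+1})-\tau_x(\theta_l)}\right)^{1/2}\int_{\tau_x(\theta_l)}^{\tau_x(\theta_{l+1})}\tilde\chi_x,
\]
which tends to $\cH_x$. By \eqref{eq:GSE}, the first configuration is an arbitrarily good near-ground state when $n$ is large. Lemma~\ref{lem:reference} allows us to replace it by $\sigma^\star$.
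\end{proof}

\section{The upper bound}\label{sec:upper}

\subsection{Leaving the reference at one site}\label{sec:one-site}

Fix $T<1$. In this subsection, constants depend only on $T$. Let $0<\varepsilon\leq(1-T)/2$, $s\in(0,T]$, and $t_0:=(s-\varepsilon)_+$. We call $[t_0,s+\varepsilon]$ the window. Let $a:[0,1]\to[0,1]$ equal one before the window and zero after it, and put $p(t):=\int_0^ta$. We assume that one of the following holds:
\begin{itemize}
\item the \emph{regular case}: $s>\varepsilon$ and $p(1)=s$;
\item the \emph{central case}: $s\leq\varepsilon$ and $p(1)\leq s$.
\end{itemize}
Define $c:=\int(t\wedge s-p)\dd\gamma=O(\varepsilon^2)$ in the regular case and $c:=0$ in the central case. Set
\[
 v:=s-\int_0^1a^2\dd t\geq0\quad\text{and}\quad\Theta(t):=(p(1)-p(t))(t-p(t)).
\]
The function $\Theta$ vanishes outside the window. With $Z\sim N(0,v)$ independent of $W$, let
\[
 G:=\int_0^1a\dd W+Z,\qquad\xi:=\int_0^1a\dd X+Z-cM_{t_0}\quad\text{and}\quad m:=\sB(s,\xi).
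\]
Write $\pi(t):=\E[mM_t]$ and $\omega(t):=\partial_t\E[mW_t]$. The sharp departure $a=\mathbf1_{[0,s]}$ in the regular case gives $\xi=X_s$.

\begin{lemma}[One-site estimates]\label{lem:one-site}
\leavevmode
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2.2em]
\item For $\phi\in C^2(\R)$, we have $|\E[\phi(\xi)-\phi(X_s)\mid\cF_{t_0}]|\leq C\varepsilon^{5/2}(\|\phi'\|_\infty+\|\phi''\|_\infty)$.
\item The function $\pi-p-b(s)\Theta$ is uniformly $O(\varepsilon^{5/2})$, and its derivative is $O(\varepsilon^2)$ in $L^2(0,1)$. Moreover,
\[
 \omega(t)-a(t)\E\sC(s,\xi)=\int_t^1\gamma\dd p+O(\varepsilon^2)\qquad\text{in }L^2(0,1).
\]
\item In the regular case,
\[
 \E u(s,\xi)+c\pi(t_0)-\int_0^1\gamma p\dd p-\frac12\int_s^1t\gamma\dd t=\cP_\star+O(\varepsilon^4).
\]
In the central case the same holds with error $O(\varepsilon^{5/2})$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\fD_t$ be the Malliavin derivative with respect to $W$. For $t>t_0$,
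\begin{equation}\label{eq:Malliavin}
 \fD_t\xi=a(t)+\Xi_t,\qquad\Xi_t:=\int_t^1\gamma(r)a(r)\sC_r\exp\Bigl(\int_t^r\gamma\sC\Bigr)\dd r.
\end{equation}
Note that $\partial_t\Xi_t=-\gamma(t)\sC_t\fD_t\xi$.

\step1{An interpolation identity}
Consider the regular case. For $\theta\in[0,1]$, put $a_\theta:=(1-\theta)\mathbf1_{[0,s]}+\theta a$. Let $p_\theta$ and $Z_\theta$ be the corresponding objects, and let $\xi_\theta:=\int a_\theta\dd X+Z_\theta$. Then $\xi_0=X_s$ and $\xi_1=\xi+cM_{t_0}$, and \eqref{eq:Malliavin} holds for $(\xi_\theta,a_\theta)$. Write $\E_0$ for expectation given $\cF_{t_0}$, and set
\[
 \psi_\theta(t):=\E_0[\phi'(\xi_\theta)M_t]\quad\text{and}\quad\rho_\theta(t):=\E_0[\phi''(\xi_\theta)\Xi_t].
\]
Gaussian integration by parts gives $\psi_\theta'(t)=\E_0[\phi''(\xi_\theta)\sC_t\fD_t\xi_\theta]$ in the window, so that $\rho_\theta'=-\gamma\psi_\theta'$. It also gives
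\[
 \partial_\theta\E_0\phi(\xi_\theta)=\int(\partial_\theta a_\theta)(\rho_\theta+\gamma\psi_\theta)\dd t,
\]
because the term $\E_0\phi''(\xi_\theta)\int a_\theta\partial_\theta a_\theta$ cancels against the change in the variance of $Z_\theta$. The function $\partial_\theta p_\theta=p-t\wedge s$ vanishes at both ends of the window. Integrating by parts in $t$, we obtain
\begin{equation}\label{eq:interpolation}
 \partial_\theta\E_0\phi(\xi_\theta)=\int(t\wedge s-p(t))\,\psi_\theta(t)\dd\gamma(t).
\end{equation}

\step2{Proof of \textup{(i)}}
Normalize $\|\phi'\|_\infty+\|\phi''\|_\infty=1$. In the regular case, $\psi_\theta(t)=\phi'(X_{t_0})M_{t_0}+O(\varepsilon^{1/2})$ in the window. By \eqref{eq:interpolation},
\[
 \E_0\phi(\xi_1)-\E_0\phi(X_s)=c\phi'(X_{t_0})M_{t_0}+O(\varepsilon^{5/2}).
\]
Taylor's formula gives the same expression for $\E_0\phi(\xi_1)-\E_0\phi(\xi)$, which proves (i). In the central case, $\gamma=O(\varepsilon)$ and $\|M_t\|_2=O(\varepsilon^{1/2})$ in the window. Thus $\xi-G$ and $X_s-W_s$ are $O(\varepsilon^{5/2})$ in $L^2$, and $G$ has the same law as $W_s$.

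\step3{Proof of \textup{(ii)}}
By (i), $\E_0m=M_{t_0}+O(\varepsilon^{5/2})$. On $[0,t_0]$, it follows that $\pi(t)=t+O(\varepsilon^{5/2})$, and Bessel's inequality shows that $\pi'-1$ and $\omega-\chi$ are $O(\varepsilon^{5/2})$ in $L^2$. For such $t$, we also have
\[
 \chi(t)-\E\sC(s,\xi)=\int_t^s\gamma+O(\varepsilon^{5/2})=\int_t^1\gamma\dd p+O(\varepsilon^2).
\]
After the window, $\pi'$ and $\omega$ vanish.

Let $t$ be in the window, and put $\sC^*:=\sC(s,\xi)$. Then $\pi'(t)=\E[\sC_t\sC^*\fD_t\xi]$ and $\omega(t)=\E[\sC^*\fD_t\xi]$. Any two of the variables $\sC^*$ and $\sC_r$, with $r$ in the window, differ by $O(\varepsilon^{1/2})$ in $L^2$. Hence \eqref{eq:Malliavin} and Lemma~\ref{lem:facts} give
\begin{align*}
 \omega(t)&=a(t)\E\sC^*+\int_t^1\gamma\dd p+O(\varepsilon^{3/2}),\\
 \pi'(t)&=a(t)\E[\sC_t\sC^*]+b(s)(p(1)-p(t))+O(\varepsilon^{3/2}).
\end{align*}
By Taylor's formula, $\sC^*-\sC_t=\sD_{t_0}(G-W_t)+O(\varepsilon)$ in $L^2$. The variable $G-W_t$ is independent of $\cF_{t_0}$ and has variance $s+t-2p(t)$. Since $\E\sC_t^2=1$ and $\E(\sC^*)^2=1+O(\varepsilon^{5/2})$ by (i), polarization yields
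\[
 \E[\sC_t\sC^*]=1-b(s)(s+t-2p(t))+O(\varepsilon^{3/2}).
\]
We may replace $s$ by $p(1)$ in the last bracket, because $b(s)=O(\varepsilon)$ in the central case. Now $\Theta'=p(1)-p-a(p(1)+t-2p)$. Therefore $\pi'=a+b(s)\Theta'+O(\varepsilon^{3/2})$ in the window, and (ii) follows.

\step4{Proof of \textup{(iii)}}
In the regular case, take $\phi=u(s,\cdot)$ in \eqref{eq:interpolation}. Part (ii), applied to $a_\theta$, gives $\E\psi_\theta=p_\theta+O(\varepsilon^2)$. Thus
\begin{align*}
 \E u(s,\xi_1)-\E u(s,X_s)&=\frac12\int\bigl((t\wedge s)^2-p^2\bigr)\dd\gamma+O(\varepsilon^4)\\
 &=\int_0^1\gamma p\dd p-\int_0^st\gamma\dd t+O(\varepsilon^4).
\end{align*}
Also $\E u(s,\xi_1)=\E u(s,\xi)+c\pi(t_0)+O(\varepsilon^4)$. Conclude by \eqref{eq:value}. In the central case, use (i) and \eqref{eq:value}, noting that $\int\gamma p\dd p$ and $\int_0^st\gamma\dd t$ are $O(\varepsilon^3)$.
\end{proof}

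Assume now that $v>0$. Let $\widetilde W$ start at time $\tau^0:=s-v$, and take $Z=\widetilde W_s$. From $Y_s=\xi$, solve the equation in \eqref{eq:SDE} with $\widetilde W$ in place of $W$, and set
\[
 S:=\lim_{\tau\uparrow1}\sB(\tau,Y_\tau).
\]
The law of $\xi$ is absolutely continuous with respect to that of $X_s$, so $|S|=1$. Since $\E[S\mid W,Z]=m$, the functions $\pi$ and $\omega$ above agree with those in \eqref{eq:data}. On $[s-v,s]$, the martingale $\widetilde M$ is obtained from $\sB(s,\cdot)$ by Gaussian averaging. Hence
\begin{equation}\label{eq:first-stage}
 \tilde\chi=\E\sC(s,\xi)\quad\text{and}\quad0\leq r''\leq\|\sD(s,\cdot)\|_\infty^2\qquad\text{on }(s-v,s).
\end{equation}
On $[s,1)$, we have $\tilde\chi(\tau)=\E\sC(\tau,Y_\tau)$ and $r'(\tau)=\E\sC(\tau,Y_\tau)^2$. Both $\tilde\chi$ and $r'$ are continuous at $s$.

\begin{lemma}[Continuation to time one]\label{lem:continuation}
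Uniformly in $\tau\in[s,1)$,
\[
 |r(\tau)-\tau|+|r'(\tau)-1|+|\tilde\chi(\tau)-\chi(\tau)|\leq C\varepsilon^{5/2}.
\]
\end{lemma}

\begin{proof}
See Appendix~\ref{app:continuation}.
\end{proof}

\subsection{The shape of the departure}

The term $b(s)\Theta$ in Lemma~\ref{lem:one-site} is the price of a gradual departure. We shall cancel it against the effect of the neighboring sites, using the following boundary-value problem. It is known from combustion theory \cite{Holmes}; we include the short existence proof.

\begin{lemma}\label{lem:ODE}
There is a smooth convex $P_*:\R\to[0,\infty)$ such that
\[
 P_*''(z)=P_*(z)(P_*(z)+z)\quad\text{and}\quad P_*(-z)=P_*(z)+z.
\]
The function $P_*$ and its first three derivatives decay exponentially as $z\to+\infty$.
\end{lemma}

\begin{proof}
Minimize the coercive, strictly convex functional
\[
 \int_0^\infty\Bigl(\frac12P'^2+\frac13|P|^3+\frac z2P^2\Bigr)\dd z-\frac12P(0).
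\]
Replacing $P$ by $|P|$ shows that the minimizer is nonnegative. It solves the equation on $(0,\infty)$ with $P'(0)=-1/2$, so it is convex and decreases to zero. Since $P''\geq P$ on $[1,\infty)$, the decay is exponential, and the equation transfers this to the derivatives. The extension $P(-z):=P(z)+z$ is $C^1$ at zero and solves the same equation.
\end{proof}

Call a smooth convex $P$ \emph{admissible} if $P(-z)=P(z)+z$ and $P=0$ on $[A,\infty)$ for some $A$. Equivalently, $P(z)=\int(y-z)_+P''(y)\dd y$, where $P''$ is a smooth, even, compactly supported probability density. By cutting off $P_*''$ and normalizing, we obtain admissible functions for which
\begin{equation}\label{eq:cutoff}
 P''\to P_*''\quad\text{and}\quad P(P+z)\to P_*''\qquad\text{in }H^1(\R).
\end{equation}
Along this sequence, $\mathsf V:=\int|P'|(1-|P'|)\dd z$ has a finite positive limit.

\subsection{The energy of the excitation}

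Call a function on $\R^d$ \emph{reflected} if it is even and $2$-periodic in each variable. For such $f$, the vector $\Delta(f(\hat x))$ is given by the Laplacian of the whole lattice, also at the boundary of $\Lambda$.

\begin{proposition}\label{prop:upper}
Let $\varphi:\R^d\to(-1,1)$ be smooth and reflected, with zero as a regular value. For every $\epsilon>0$ and all sufficiently large $L$, with high probability there is $\sigma$ such that
\[
 \max_x|R_x(\sigma^\star,\sigma)-\varphi(\hat x)|\leq\epsilon
 \quad\text{and}\quad
 H(\sigma^\star)-H(\sigma)\leq NL^{d-2}(\cI(\varphi)+\epsilon).
\]
\end{proposition}

\begin{proof}
Fix $T\in(\max|\varphi|,1)$ and $\delta\in(0,1-T)$. Fix an admissible $P$ and a smooth reflected function $\ell>0$, both to be chosen at the end. Set
\[
 \eta:=L^{-2/3},\qquad\text{so that }\eta^3=L^{-2}.
\]
Implied constants may depend on these choices, but not on $L$, $x$, $t$, or $\theta$.

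\step1{The construction}
Put $\varphi_x:=\varphi(\hat x)$ and $\eta_x:=\eta\ell(\hat x)$, and define
\begin{align*}
 p_x(t)&:=\varphi_x-\eta_xP\Bigl(\frac{t-\varphi_x}{\eta_x}\Bigr)+\eta_xP\Bigl(\frac{t+\varphi_x}{\eta_x}\Bigr),\qquad a_x:=p_x',\\
 s_x&:=\eta_xP(\varphi_x/\eta_x)+\eta_xP(-\varphi_x/\eta_x).
\end{align*}
Then $p_x(0)=0$, $p_x(1)=\varphi_x$, and $s_x\geq|\varphi_x|$. The function $|a_x|$ satisfies the assumptions of Subsection~\ref{sec:one-site} with $s=s_x$ and $\varepsilon=A\eta_x$. The regular case occurs exactly when $|\varphi_x|>A\eta_x$, and then $s_x=|\varphi_x|$. Since zero is a regular value, only $O(\eta L^d)$ sites are central.

The variance $v_x$ equals $\eta_x$ times a smooth function of $\varphi_x/\eta_x$. This function is positive, because $v_x=s_x-|\varphi_x|+\int|a_x|(1-|a_x|)$, and it equals $\mathsf V$ outside $[-A,A]$. Hence $v_x\asymp\eta$.

Use the construction of Subsection~\ref{sec:one-site} at each site. If $\varphi_x<0$, reverse the signs of $S$, $\widetilde W$, $\xi$, $G$, $m$, $c$, and $\Theta$. This reverses $\pi$ and $\omega$ and preserves $r$ and $\tilde\chi$, so Lemmas~\ref{lem:one-site}(ii)--(iii) and~\ref{lem:continuation} hold with the signed functions $p_x$ and $a_x$. In particular, $\pi_x(1)=\varphi_x+O(\eta^{5/2})$.

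Let $\nabla$ applied to a vector in $\R^\Lambda$ denote a difference along an edge. As functions of $x$, the ratios $(t\pm\varphi_x)/\eta_x$ have $j$th derivatives of order $L^{2/3-j}$. It follows that
\begin{equation}\label{eq:lattice}
 \nabla p,\nabla s=O(L^{-1}),\quad\Delta p,\Delta s,\Delta v=O(\eta^2),\quad\nabla a=O(\eta^{1/2}),\quad\Delta a=O(\eta).
\end{equation}
The last two quantities vanish unless $|t-|\varphi_x||=O(\eta)$.

To define the time changes, choose a smooth $\Psi:[1,2]\times[0,T]\to[0,1]$ such that
\begin{gather*}
 \Psi(1,s)=s,\qquad\Psi(2,s)=1,\qquad\dot\Psi>0,\qquad0\leq\partial_s\Psi\leq1,\\
 \partial_s\Psi=0\quad\text{wherever }\Psi\geq s+\delta.
\end{gather*}
For example, let $f>0$ be smooth and convex, with $f'>0$ and $f(y)=y$ for $y\geq\delta$. Let $f_0$ be smooth and nonincreasing, with $f_0(-1)=1$ and $f_0=0$ on $[0,1]$. Then $\Psi=s+f(t-s)-f_0(t)f(-1-s)$, with $t=2\theta-3$, has these properties. Set
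\[
\begin{aligned}
 \tau_x(\theta)&:=s_x-(1-\theta)v_x,&w_x(\theta)&:=\min\{\bar w_x(\theta),\theta\bar w_x(1)\},&&\theta\in[0,1],\\
 \tau_x(\theta)&:=\Psi(\theta,s_x),&w_x(\theta)&:=\bar w_x(\theta),&&\theta\in[1,2].
\end{aligned}
\]
Proposition~\ref{prop:realization} applies, and it remains to estimate $\sum_x\cH_x$. We write $\mathbf r(\theta):=(r_x(\tau_x(\theta)))_x$ and often omit the index $x$.

\step2{An identity for $\cH_x$}
Let $e:=K\pi-p$. Since $K-I=\kappa K\Delta$, Lemma~\ref{lem:one-site}(ii) gives
\begin{equation}\label{eq:e}
 e=K\bigl(\kappa\Delta p+b(s)\Theta\bigr)+\text{remainder},
\end{equation}
where the remainder is uniformly $O(\eta^{5/2})$ and has derivative $O(\eta^2)$ in $L^2$. Because $K$ is stochastic, \eqref{eq:lattice} implies $\|e_x\|_\infty=O(\eta^2)$ and $\|e_x'\|_2=O(\eta^{3/2})$. Put $D:=K\mathbf r(1)-s=O(\eta^2)$. By the definitions of $\bar w$ and $v$,
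\begin{equation}\label{eq:wbar}
 \bar w(1)-v=D-2\int_0^1ae'\dd t-\int_0^1e'^2\dd t.
\end{equation}
Define the nonnegative loss
\[
 \cL_x:=\frac{\tilde\chi(s)}2\left[\int_0^1e'^2\dd t+\int_0^1\bigl(\sqrt{\dot w}-\sqrt v\bigr)^2\dd\theta\right].
\]
Split \eqref{eq:Hx} as $\cH^{(1)}+\cH^{(2)}$, where $\cH^{(2)}$ is the integral over $\theta\in[1,2]$. We have $\E[mG]=\int a\omega\dd t+\tilde\chi(s)v$ and $2\sqrt{\dot wv}=\dot w+v-(\sqrt{\dot w}-\sqrt v)^2$. Using \eqref{eq:first-stage} and \eqref{eq:wbar}, and then Lemmas~\ref{lem:one-site}(ii) and~\ref{lem:continuation}, we get
\begin{align}
 \cH^{(1)}&=\E[mG]+\int_0^1e'\bigl(\omega-\tilde\chi(s)a\bigr)\dd t+\tfrac12\tilde\chi(s)D-\cL_x\notag\\
 &=\E[mG]+\int_0^1\gamma e\dd p+\tfrac12\chi(s)D-\cL_x+O(\eta^{7/2}).\label{eq:H1}
\end{align}
On $[1,2]$, we have $\dot w=K\dot{\mathbf r}=\dot\tau+O(\eta^2)$, and $\dot\tau$ is bounded below. Expand the square root and integrate by parts, using $\chi'=-\gamma$ and $K\mathbf r(2)=\tau(2)=1$. This gives
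\begin{equation}\label{eq:H2}
 \cH^{(2)}=\int_s^1\tilde\chi-\tfrac12\chi(s)D+\frac12\int_1^2\gamma(\tau)(K\mathbf r-\tau)\dot\tau\dd\theta+O(\eta^4).
\end{equation}
Moreover, \eqref{eq:energy-identity} and the definition of $\xi$ give
\[
 \E[mG]+\int_s^1\tilde\chi=\E u(s,\xi)+c\pi(t_0)-\int_0^1\gamma\pi\dd p-\frac12\int_s^1\gamma r\dd\tau.
\]
Add \eqref{eq:H1} and \eqref{eq:H2} and apply Lemma~\ref{lem:one-site}(iii). The central sites contribute a total error $O(\eta L^d\cdot\eta^{5/2})$. We obtain
\begin{equation}\label{eq:total}
 \sum_x\cH_x=L^d\cP_\star+\Sigma_1+\Sigma_2-\sum_x\cL_x+O(L^d\eta^{7/2}),
\end{equation}
where
\[
 \Sigma_1:=\int_0^1\gamma(t)\langle a,(K-I)\pi\rangle\dd t
 \quad\text{and}\quad
 \Sigma_2:=\frac12\int_1^2\langle\gamma(\tau)\dot\tau,(K-I)\mathbf r\rangle\dd\theta.
\]

\step3{The gradient terms}
By the symmetry of $\Delta$, we have $\Sigma_1=\kappa\int\gamma\langle\Delta a,p+e\rangle\dd t$. The term containing $e$ is $O(L^d\eta^4)$. On the support of $\nabla a$, we may replace $\gamma(t)$ by $\gamma(|\varphi_x|)+O(\eta)$. Since $\int_0^1\nabla a\,\nabla p\dd t=\frac12(\nabla\varphi)^2$, it follows that
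\begin{equation}\label{eq:Sigma1}
 \Sigma_1=-\frac\kappa2\sum_{x\sim y}\gamma(|\varphi_x|)(\varphi_x-\varphi_y)^2+O(L^d\eta^4).
\end{equation}
Similarly, $\Sigma_2=\frac\kappa2\int\langle\Delta(\gamma(\tau)\dot\tau),K\mathbf r\rangle\dd\theta$. The first factor is $O(\eta^2)$, and it vanishes when $\tau\geq T+\delta$. The second is $\tau+O(\eta^2)$. Hence
\[
 \Sigma_2=-\frac\kappa2\sum_{x\sim y}(s_x-s_y)^2\int_1^2\bigl[\partial_s(\gamma(\Psi)\dot\Psi)\,\partial_s\Psi\bigr](\theta,s_x)\dd\theta+O(L^d\eta^4).
\]
An integration by parts shows that the integral equals
\[
 \frac12\int_1^2(\partial_s\Psi)^2\gamma'(\Psi)\dot\Psi\dd\theta-\frac12\gamma(s_x)\leq\frac12\gamma(s_x+\delta)-\gamma(s_x).
\]
Together with \eqref{eq:Sigma1}, this yields
\begin{equation}\label{eq:gradient}
 \liminf_{L\to\infty}L^{2-d}(\Sigma_1+\Sigma_2)\geq-\frac\kappa4\int_{[0,1]^d}\gamma(|\varphi|+\delta)|\nabla\varphi|^2.
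\end{equation}

\step4{A bound on the loss}
In this step and the next, $C_0$ denotes constants depending only on $T$. Put
\[
 j:=|\bar w(1)-v|+|\dot{\bar w}(1-)-v|.
\]
By \eqref{eq:first-stage}, $f(\theta):=\bar w(\theta)-\theta\bar w(1)$ is convex on $[0,1]$, with $f(0)\geq0=f(1)$. It satisfies $f'\leq j$ and $|f'|\leq j+C_0K(v^2)$. The set $\{f<0\}$ is an interval at whose ends $f$ vanishes, so the integral of $|f'|$ over it is at most $2j$. Since $\dot w=\bar w(1)+f'\mathbf1_{\{f<0\}}$,
\[
 \int_0^1(\dot w-v)^2\dd\theta\leq j^2+2j\bigl(j+C_0K(v^2)\bigr).
\]
Using $(\sqrt{\dot w}-\sqrt v)^2\leq(\dot w-v)^2/v$, we conclude that
\begin{equation}\label{eq:loss}
 \cL_x\leq C_0\left[\|e'\|_2^2+\frac{j^2+jK(v^2)}v\right].
\end{equation}
In \eqref{eq:wbar}, we have $-\int ae'\dd t=\int e\dd a$, and $a$ has total variation at most two. Also $\dot{\bar w}(1-)=Kv+O(\eta^{7/2})$. Therefore $j=O(\eta^2)$, and $\cL_x=O(\eta^3)$ uniformly in $x$.

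\step5{Choice of $P$ and $\ell$}
Let $L\to\infty$ and $\hat x\to y$, where $\varphi(y)\neq0$. By symmetry, suppose that $\varphi(y)>0$. Write $\ell:=\ell(y)$, $b:=b(\varphi(y))$, and $k:=\kappa|\nabla\varphi(y)|^2$. In the variable $z:=(t-\varphi_x)/\eta_x$, we have $\Theta_x=\eta_x^2P(P+z)$ and $\eta^{-2}\kappa\Delta p_x\to-k\ell^{-1}P''$ in $H^1(\mathrm dz)$. The same limits hold at sites within bounded distance of $x$, and the rows of $K$ are tight. By \eqref{eq:e},
\[
 \eta^{-2}e_x\longrightarrow\mathsf E:=b\ell^2P(P+z)-k\ell^{-1}P'',
\]
uniformly, and the $z$-derivatives converge in $L^2$. At such a point, $D$ and $Kv-v$ are $o(\eta^2)$, so $\limsup\eta^{-2}j\leq4\|\mathsf E\|_\infty$. Also $v/\eta\to\ell\mathsf V$ and $K(v^2)/\eta^2\to\ell^2\mathsf V^2$. By \eqref{eq:loss} and the reverse Fatou lemma,
\[
 \limsup_{L\to\infty}L^{2-d}\sum_x\cL_x\leq C_0\int_{[0,1]^d}\left[\frac{\|\mathsf E'\|_2^2}\ell+\frac{\|\mathsf E\|_\infty^2}{\ell\mathsf V}+\ell\mathsf V\|\mathsf E\|_\infty\right]\dd y.
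\]
Along the sequence \eqref{eq:cutoff}, $\mathsf E$ tends to $(b\ell^3-k)\ell^{-1}P_*''$ in $H^1(\R)$, uniformly in $y$. The limit of the right side is thus at most
\[
 C_0\int_{[0,1]^d}\left[\frac{(b\ell^3-k)^2}{\ell^3}+|b\ell^3-k|\right]\dd y,
\]
where now $b=b(|\varphi(y)|)$. For $\ell^3=(k+\rho)/(b+\rho)$ with $\rho>0$, we have $b\ell^3-k=\rho(1-\ell^3)$. The integrand is then bounded, and it tends to zero as $\rho\downarrow0$ wherever $b>0$, hence almost everywhere. This $\ell$ is a uniform limit of smooth reflected functions.

We can therefore choose $\ell$, and then $P$, so that $\sum_x\cL_x\leq\frac\epsilon4L^{d-2}$ for all large $L$. Take $\delta$ small in \eqref{eq:gradient}. The proposition follows from \eqref{eq:total}, \eqref{eq:GSE}, and Proposition~\ref{prop:realization}.
\end{proof}

\section{Completion of the proofs}\label{sec:completion}

\begin{proof}[Proof of Theorem~\ref{thm:elastic}]
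Extend $\varphi$ by reflection, mollify it, and add a small constant given by Sard's theorem. This produces functions as in Proposition~\ref{prop:upper} that converge to $\varphi$ uniformly, with gradients converging in $L^2$. The upper bound follows for every $\delta>0$.

For the lower bound, let $R\in\cA_\delta$ and $f:=\Upsilon(KR)$. For large $L$, we have $|(KR)_x-\varphi(\hat x)|\leq2\delta$ for all $x$. Let $V$ be a smooth vector field with compact support in $(0,1)^d$. On the edge from $x$ in direction $i$, use $(\nabla f)^2\geq2L^{-1}V_i(\hat x)\nabla f-L^{-2}V_i(\hat x)^2$. Summation by parts gives
\[
 L^{2-d}\cD(f)\geq\int\bigl(2V\cdot\nabla(\Upsilon\circ\varphi)-|V|^2\bigr)-C_V\max_x|f_x-\Upsilon(\varphi(\hat x))|-o(1).
\]
Choose $V$ close to $\nabla(\Upsilon\circ\varphi)$ in $L^2$, then choose $\delta$ small, and apply Theorem~\ref{thm:inequality}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:wall}]
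For $\rho>0$ small, let $\varphi=\varphi(y_1)$ increase from $q_--\rho$ to $q_++\rho$, with $(\gamma(|\varphi|)+\rho)^{1/2}\varphi'$ constant. Then $\cA_\delta\subset\cA$ for small $\delta$ and large $L$. Moreover, $\limsup_{\rho\downarrow0}\cI(\varphi)\leq\frac\kappa4(\Upsilon(q_+)-\Upsilon(q_-))^2$. The upper bound follows from Theorem~\ref{thm:elastic}.

For the lower bound, allow $q_\pm\in[-1,1]$. Let $R\in\cA$, $s:=KR$, and $f:=\Upsilon(s)$. By Theorem~\ref{thm:inequality}, it suffices to bound $\cD(f)$ from below, and we may assume that $\cD(f)\leq CL^{d-2}$. Fix $\rho>0$. Since $\Upsilon$ is continuous and strictly increasing, only $O(L^{d-2})$ edges have $|\nabla s|>\rho$. At a site that meets none of them, the identity $R=s-\kappa\Delta s$ gives $|R_x-s_x|\leq2d\kappa\rho$. Thus, on all but $O(L^{d-2})$ of the $L^{d-1}$ lines in the first direction, $f$ increases by at least $\Upsilon(q_+)-\Upsilon(q_-)-o_\rho(1)$. Apply the Cauchy--Schwarz inequality on each such line, and let $\rho\downarrow0$.
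\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dimension}]
Let $R\in\cA$. Since $R=s-\kappa\Delta s$, the oscillation of $s=KR$ is at least $(q_+-q_-)/(1+4d\kappa)$. The oscillation of $\Upsilon(s)$ is therefore at least a positive constant. For $d\geq3$, the effective resistance between two sites of $\Lambda$ is bounded uniformly in $L$. Hence $\cD(\Upsilon(s))$ is bounded below, and Theorem~\ref{thm:inequality} applies.

For $d=1$, use Theorem~\ref{thm:wall}. For $d=2$, points have zero capacity. There are thus smooth profiles with values in a fixed compact subinterval of $(-1,1)$, exceeding $q_+$ at the center and below $q_-$ at the boundary, whose Dirichlet energy is arbitrarily small. Apply Theorem~\ref{thm:elastic} to them.
\end{proof}

\appendix
\section{Proofs of technical lemmas}\label{app:technical}

\subsection{Proof of Lemma~\ref{lem:SE}}\label{app:SE}

Write $H(v)=\frac12\langle v,Jv\rangle$ with $J$ symmetric. Its $N\times N$ blocks $J_{xy}$ are independent up to symmetry. For $x\neq y$ they have independent entries of variance $K_{xy}/N$, and the diagonal blocks are GOE matrices with the same normalization. In particular, $\|J\|=O(1)$ with high probability.

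\step1{A representation at one site}
By the assumption on the innovations and successive sampling from conditional laws, we may realize the given joint law with $V_x^k=f_x^k(G_x^1,\dots,G_x^{k-1},U_x)$. Here $f_x^k$ is measurable and $U_x$ is independent of the Gaussian variables. Let $(\hat V_y^k)_k$ be the Gram--Schmidt orthonormalization of $(V_y^k)_k$ in $L^2$, with $\hat V_y^k:=0$ in the case of linear dependence. By the covariance assumption, we may take
\begin{equation}\label{eq:G-rep}
 G_x^k=\sum_y\sqrt{K_{xy}}\sum_{j\leq k}\E[V_y^k\hat V_y^j]\,Z_{xy}^j,
\end{equation}
where the $Z_{xy}^j$ are independent standard Gaussians attached to the site $x$.

\step2{Gaussian conditioning}
Draw $N$ independent copies of each $U_x$, independently of $J$. We construct independent standard Gaussian vectors $z_{xy}^k\in\R^N$ by induction on $k$. Given those with index less than $k$, define $v_x^k,\hat v_x^k\in\R^N$ by applying the formulas of Step~1 to each coordinate. Let $\Pi_x^k$ be the projection orthogonal to $\hat v_x^1,\dots,\hat v_x^k$, and put $\tilde v_x^k:=\Pi_x^{k-1}\hat v_x^k$. The law of large numbers gives $|\tilde v_x^k-\hat v_x^k|=o(\sqrt N)$.

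At step $k$, reveal all the vectors $J_{xy}\tilde v_y^k$. Conditionally on the earlier steps, the matrices $\Pi_x^{k-1}J_{xy}\Pi_y^{k-1}$ have the law of the same compressions of an independent copy of $J$. Hence $\langle\tilde v_x^k,J_{xy}\tilde v_y^k\rangle=o(N)$. Moreover, the vectors $\Pi_x^kJ_{xy}\tilde v_y^k$, indexed by ordered pairs $(x,y)$, are conditionally independent centered Gaussians with covariances $K_{xy}N^{-1}|\tilde v_y^k|^2\Pi_x^k$. Normalize each of them and add an independent standard Gaussian on the kernel of $\Pi_x^k$. This defines $z_{xy}^k$; if $\tilde v_y^k=0$, take an independent Gaussian vector instead.

\step3{The energy}
For $j>k$, the construction and the law of large numbers give
\[
 N^{-1}\langle\hat v_x^j,J_{xy}\hat v_y^k\rangle\longrightarrow\sqrt{K_{xy}}\,\E[\hat V_x^jZ_{xy}^k]\,\E(\hat V_y^k)^2.
\]
For $j=k$ the limit is zero. Also $\E[\hat V_x^jZ_{xy}^k]=0$ for $j\leq k$. Expand $v_x^k=\sum_j\E[V_x^k\hat V_x^j]\hat v_x^j$, and use the symmetry of $J$ and \eqref{eq:G-rep}. We obtain $N^{-1}\langle v^k,Jv^k\rangle\to2\sum_x\E[V_x^kG_x^k]$, as required.

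\subsection{Proof of Lemma~\ref{lem:continuation}}\label{app:continuation}

For $j\in\{1,2\}$ and $t\leq\tau<1$, let
\[
 \phi_{t,\tau}(h):=\E[\sC(\tau,X_\tau)^j\mid X_t=h].
\]
We claim that the first two derivatives of $\phi_{s,\tau}$ are bounded uniformly in $s\leq T$ and $\tau\in[s,1)$. Lemma~\ref{lem:one-site}(i) then gives the estimates for $\tilde\chi$ and $r'$, and the estimate for $r$ follows from $r(1)=1$.

Fix $T<T_1<T_2<1$. For $\tau\leq T_2$, the claim follows by differentiating the flow of \eqref{eq:SDE}, whose drift has bounded spatial derivatives. Let $\tau>T_2$. The drift is odd, so two solutions can be coupled to keep their absolute values ordered. By Lemma~\ref{lem:facts}, $\phi_{T_2,\tau}$ is therefore even and nonincreasing in $|h|$. Moreover, $\E\phi_{T_2,\tau}(X_{T_2})=\E\sC_\tau^j\leq1$, and the density of $X_{T_2}$ is bounded below on $[-1,1]$. Hence $\int_{-1}^1\phi_{T_2,\tau}\leq C$, and $\phi_{T_2,\tau}\leq C$ outside $[-1,1]$. The transition density from $T_1$ to $T_2$ is bounded because the drift is bounded, so $\|\phi_{T_1,\tau}\|_\infty\leq C$. Interior estimates for the backward equation on $[0,T_1]$ now bound the derivatives of $\phi_{s,\tau}$ for $s\leq T$.

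\end{document}
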